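# The Sample Complexity of Hub Detection in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hub of a Gaussian graphical model is a variable whose column of the precision matrix is much longer than those of the non-hubs. Sánchez Gómez, Mo, Zhao and Liu showed that hubs with separation $\tau=p^\beta$ among $p$ variables can be recovered from $O(p^{3-2\beta})$ observations. Their result requires a precision matrix with one group of comparable spikes and a well-conditioned remainder. We remove every condition on the spectrum and determine the minimax sample size $n^*$ to second order. For $\tau$ between a large constant and $p^{1/2-\epsilon}$,
$$n^*-p\asymp\min\{(p^2\log p/\tau^2)^{1/3},\ p/\tau^2\},$$
and for $\tau\ge C\sqrt p\log p$ we have $n^*=p$ exactly. There are thus transitions at $\beta=1/4$ and $\beta=1/2$. For $\beta<1/4$, the lower bound holds even under the earlier spectral conditions, and it is attained in polynomial time.

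## 1 Introduction

A Gaussian graphical model (GGM) records the conditional dependence among $p$ variables in the precision matrix $\Theta$. Often only a few features of this matrix are of interest. An important one is the set of hubs, the variables connected to the rest far more strongly than is typical. In gene expression data, for example, hubs are natural candidates for regulators.

Most methods read hubs off an estimated graph. Hero and Rajaratnam [6] threshold partial correlations. Tan et al. [14] and McGillivray et al. [11] adapt the penalty of the graphical lasso to hubs, and Bogdan et al. [2] study a penalty on partial correlations.

Sánchez Gómez, Mo, Zhao and Liu [15] proposed a direct method, inverse principal components for hub detection (IPC-HD), which needs no sparsity. Suppose that the weighted degree of every hub is at least $\tau=p^\beta$ times that of every non-hub, and that $\Theta$ satisfies several spectral conditions. Their main result, Theorem 2 of [15], states that IPC-HD recovers the hubs from any covariance estimator with relative operator-norm error at most $cp^{-(1-\beta)}$. For the sample covariance, this calls for $n\ge Cp^{3-2\beta}$ observations. They give no lower bound, and they leave spikes of different orders as an open problem. We know of no published improvement for this notion of hub.

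Related functionals have also been studied without sparsity. Kong and Valiant [8] estimate a residual variance from fewer than $p$ observations under conditions on the covariance, and show that order $p$ observations are needed without such conditions. Hong, Li and Pan [7] estimate quadratic forms in $\Theta$ for $p>n$ when the spectrum is bounded above and below. Neither paper treats column norms of $\Theta$ or the dependence of hub recovery on $n-p$.

We show that $(1+o(1))p$ observations suffice for every $\beta>0$, whatever the spectrum. We also find the exact order of the necessary excess $n-p$ for every $\beta\ne1/2$. Our main estimator ranks the variables by lower confidence bounds, up to a constant factor, for their weighted degrees. The matching lower bound uses a prior under which the mixture likelihood can be computed exactly. For $\beta>1/2$, the null vector of the sample covariance of $p$ observations already identifies the hubs, and no method succeeds with $p-1$ observations. As a complement, we improve the tolerance in [15, Theorem 2] to the optimal order $p^{-(1-\beta)/2}$.

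Section 2 sets up the problem, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Gaussian Graphical Models and Hub Recovery

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_F$ for the orthogonal projection onto a subspace $F$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

We observe $n$ independent draws from $N_p(\mu,\Sigma)$, where $\mu$ and $\Theta=\Sigma^{-1}$ are unknown. Put $\nu=n-p$ and $q=p-1$. Multiply the data matrix by a fixed $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the all-ones vector. This gives a matrix $X$ with $n-1$ independent $N_p(0,\Sigma)$ rows, and $X^\top X$ is proportional to the sample covariance.

### 2.1 Weighted Degrees and Hubs

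As in [15], the weighted degree of variable $k$ is $\alpha_k=\sum_l\Theta_{lk}^2$.

**Definition 1** (Hub class). Fix an integer $r\ge1$ and a number $b>1$. For $\tau>1$ and $p>r$, let $\mathcal F_p(\tau)$ consist of the positive definite $p\times p$ matrices $\Theta$ for which some set $\mathcal H$ of $r$ variables satisfies
$$\max_{h\in\mathcal H}\alpha_h\le b\min_{h\in\mathcal H}\alpha_h,\qquad \min_{h\in\mathcal H}\alpha_h\ge\tau\max_{k\notin\mathcal H}\alpha_k .$$
The *worst-case error* of an estimator $\widehat{\mathcal H}$ is the supremum of $\mathbb P(\widehat{\mathcal H}\ne\mathcal H)$ over $\mu\in\mathbb R^p$ and $\Theta\in\mathcal F_p(\tau)$. The *minimax sample size* $n^*(p,\tau)$ is the least $n$ at which some estimator has worst-case error at most $1/4$.

The estimator may use $r$. This corresponds to the guarantee in [15], which asserts that some threshold separates the scores of the hubs from those of the non-hubs. Section 4.1 also covers unknown $r$.

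### 2.2 Hubs and Spectral Conditions

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Theta$. Let $\omega_k$ be the $k$-th diagonal entry of the projection onto its $s$ leading eigenvectors. The analysis in [15] requires, for some $s\le r$ and a constant $c_*\ge1$,
$$\frac{\lambda_1}{\lambda_s}\le c_*,\qquad\frac{\lambda_s}{\lambda_{s+1}}\to\infty,\qquad\frac{\lambda_{s+1}}{\lambda_p}\le c_*,\qquad\Big(\frac{\lambda_{s+1}}{\lambda_1}\Big)^2\le c_*\min_{h\in\mathcal H}\omega_h. \tag{1}$$
IPC-HD estimates $\omega_k$ from the bottom eigenvectors of a covariance estimator. Without (1), the $\omega_k$ need not identify the hubs, so we work with the $\alpha_k$ directly.

### 2.3 Hubs and Nodewise Regression

Fix a variable $k$. Let $y$ be column $k$ of $X$, let $Z$ contain the other columns, and put $\gamma=\Theta_{-k,k}$. As in neighborhood selection [12], we use the regression
$$y\mid Z\sim N(Z\phi,\sigma^2I),\qquad \phi=-\gamma/\Theta_{kk},\qquad\sigma^2=1/\Theta_{kk}.$$
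The rows of $Z$ have precision matrix
$$\Omega=\Theta_{-k,-k}-\gamma\gamma^\top/\Theta_{kk}, \tag{2}$$
and $\alpha_k=\Theta_{kk}^2+\|\gamma\|^2=\sigma^{-4}(1+\|\phi\|^2)$.

The task is therefore to assess $\|\phi\|^2$ with only $\nu$ residual degrees of freedom. When $\nu\ll p$, least squares is very noisy along the smallest principal components of $Z$. Discarding directions reduces this noise and can only shorten $\phi$. The resulting bias never makes a non-hub look like a hub, so we may try many choices of directions and keep the best.

## 3 Methodology

Assume $\nu\ge1$. Choose $\Delta\in(0,1)$ and set $L=\log(10p^3/\Delta)$. For each $k$, let
$$W=Z^\top Z,\qquad\widehat\phi=W^{-1}Z^\top y,\qquad\widehat\sigma^2=\|y-Z\widehat\phi\|^2/\nu .$$
A *filter* is a $q\times q$ matrix $A$ that depends only on $Z$ and has $\|A\|\le1$. With $\Gamma_A=AW^{-1}A^\top$, define
$$\operatorname{pen}(A)=\sqrt{L/\nu}\,\operatorname{tr}\Gamma_A+\sqrt L\,\|\Gamma_A\|_F+L\|\Gamma_A\|,$$
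$$U(A)=\|A\widehat\phi\|^2-\widehat\sigma^2\{\operatorname{tr}\Gamma_A+12\operatorname{pen}(A)\}.$$
We maximize $U(A)$ over a family of filters. The idea of estimating a squared norm by maximizing penalized projections is due to Laurent and Massart [9]. We use two families.

The *basic family* is $\{P_0,\dots,P_q\}$, where $P_j$ projects onto the $j$ leading eigenvectors of $W$. Thus $P_0=0$ and $P_q=I$. This family can be computed in polynomial time.

The *extended family* also looks for directions whose entries are all small. Given $\epsilon\in(0,1/2)$, put
$$\eta=\frac\epsilon{30},\qquad\delta=p^{-\eta},\qquad\Lambda=2\sqrt{\frac p{\eta\log p}},\qquad\mathcal B=\{u\in\mathbb R^q:\|u\|_\infty\le1/\Lambda\}.$$
For $1\le D\le q$, let $E_D$ be the kernel of the first $q-D$ rows of $Z$, and let
$$\mathcal V_D=\{u\in E_D:\|u\|=1,\ \operatorname{dist}(u,\mathcal B)\le\delta\}.$$
Let $F_D$ be a subspace of least dimension such that $\|\Pi_{F_D}u\|\ge1/2$ for all $u\in\mathcal V_D$. For measurability, we choose among subspaces spanned by rational vectors and break ties by a fixed enumeration. The extended family consists of all $P_j$ and all $\Pi_{F_D}P_j$, so it has at most $p^2$ members. We do not claim that it can be computed efficiently.

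> **Algorithm 1: Hub detection by filtered regression**
>
> **Input:** $X$, $\Delta$, $r$, and a choice of family.
>
> 1. For each $k$, compute $\widehat\phi$, $\widehat\sigma^2$ and the filters.
> 2. Set $\widehat\alpha_k=\widehat\sigma^{-4}\{1+\max_AU(A)\}$.
>
> **Output:** the $r$ variables with the largest $\widehat\alpha_k$.

## 4 Theoretical Properties

Apart from Section 4.3, our guarantees use a single assumption.

**Assumption 1.** $\Theta\in\mathcal F_p(\tau)$, with $r$ and $b$ fixed.

This allows any number of spikes of any orders, any condition number and any sparsity pattern. Below, $\tau_0$ is a sufficiently large absolute constant. The constants $c,C>0$ depend only on $r$, $b$ and, where it appears, $\epsilon$. Define
$$m=m(p,\tau)=\min\left\{\Big(\frac{p^2\log p}{\tau^2}\Big)^{1/3},\ \frac p{\tau^2}\right\}.$$

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. The following hold for all large $p$, with the $o(1)$ terms uniform in $\tau$.*

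*(I) (Weak hubs) If $\tau_0\le\tau\le p^{1/2-\epsilon}$, then*
$$p+cm\le n^*(p,\tau)\le p+Cm .$$
*For $n\ge p+Cm$, Algorithm 1 with the extended family and $\Delta=1/p$ has worst-case error $o(1)$. For $n\le p+cm$, every estimator has worst-case error $1-o(1)$.*

*(II) (Strong hubs) If $\tau\ge C\sqrt p\log p$, then $n^*(p,\tau)=p$.*

Since $m\le(p^2\log p)^{1/3}$, even a constant separation requires only $p+o(p)$ observations. The next corollary should be compared with the sufficient size $Cp^{3-2\beta}$ obtained under (1) in [15].

**Corollary 1.** *For $\tau=p^\beta$ with $\beta$ fixed and $p$ large, the minimax sample size is as follows.*

| Separation exponent | $n^*-p$ |
|---|---|
| $0<\beta<1/4$ | $\asymp p^{2(1-\beta)/3}(\log p)^{1/3}$ |
| $1/4\le\beta<1/2$ | $\asymp p^{1-2\beta}$ |
| $\beta=1/2$ | between $0$ and $C\log p$ |
| $\beta>1/2$ | $0$ |

*The first row is unchanged if the class is restricted to matrices satisfying (1).*

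For $\beta<1/4$, then, the spectral conditions do not reduce even the order of $n^*-p$.

### 4.1 Recovery in Polynomial Time

The starting point is a bound that holds for every precision matrix.

**Proposition 1.** *Let $\Theta$ be positive definite, let $\nu\ge64L$, and put*
$$\mathcal R=\min\left\{\frac{\sqrt L\operatorname{tr}\Theta}{\nu^{3/2}}+\frac{L\|\Theta\|_F}\nu,\ \sqrt{\frac L\nu}\,\|\Theta\|_F\right\}.$$
*For either family, with probability at least $1-\Delta$, every $k$ satisfies*
$$\max\left\{\tfrac49\Theta_{kk}^2,\ \tfrac16\alpha_k-C\Theta_{kk}\mathcal R\right\}\le\widehat\alpha_k\le6\alpha_k ,$$
*where $C$ is an absolute constant.*

To express this as a sample size, let
$$\psi(t)=L+\min\{(p^2L/t^2)^{1/3}+L\sqrt p/t,\ pL/t^2\}.$$

**Theorem 2.** *Suppose Assumption 1 holds with $\tau_0\le\tau\le p$. For either family, each of the following holds with probability at least $1-\Delta$.*

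*(I) (Known $r$) If $n\ge p+C\psi(\tau)$, then $\min_{h\in\mathcal H}\widehat\alpha_h\ge2\max_{k\notin\mathcal H}\widehat\alpha_k$.*

*(II) (Unknown $r$) If $n\ge p+C\psi(\sqrt\tau)$, then $\{k:\widehat\alpha_k\ge\kappa\max_l\widehat\alpha_l\}=\mathcal H$ whenever $60/\tau<\kappa\le1/(60b)$.*

The classes $\mathcal F_p(\tau)$ decrease in $\tau$, so larger separations are covered by taking $\tau=p$. With $\Delta=1/p$, the basic family attains the optimal order of $n-p$ for $\beta<1/4$. It is within a factor $\log p$ of that order for $1/4\le\beta<1/2$.

Up to the constant, the condition in (I) is implied at every $\Delta$ by the condition $n\ge C\max\{p^{3-2\beta},p^{2-2\beta}\log\Delta^{-1}\}$ of [15, Corollary 1]. In (II), the choice $\kappa=1/\log p$ works for every fixed $\beta>0$ and large $p$. With $\Delta=1/p$, this rule uses none of $r,b,\beta$ and still needs only $p+o(p)$ observations.

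### 4.2 Recovery from Exactly $p$ Observations

When $n=p$, the sample covariance almost surely has a one-dimensional kernel. Let $\widehat v$ be a unit vector in it. Ranking variables by $\widehat v_k^2$ is IPC-HD with a single component.

**Theorem 3.** *Let $p>2r$.*

*(I) If $n=p$ and $1<\tau\le p$, selecting the $r$ largest $\widehat v_k^2$ has worst-case error at most $C(\sqrt p\log p/\tau)^{1/2}+2/p$.*

*(II) If $n\le p-1$, every estimator has worst-case error at least $1/2$, for every $\tau>1$.*

### 4.3 IPC-HD on a General Covariance Estimator

We return to the setting of [15, Theorem 2]. Let $x_1\le\dots\le x_p$ be the eigenvalues of a symmetric estimator $\widehat\Sigma$. Data-driven IPC-HD takes $\widehat s$ to maximize $(x_{i+1}+\rho)/(x_i+\rho)$ over $i\le p/2$, provided the maximum exceeds $1.5$ times every other ratio. Otherwise, and always in the over-estimated version, $\widehat s=\lfloor p/5\rfloor$. It selects the variables with $\widehat\omega_k\ge\kappa$, where $\widehat\omega_k$ is computed from the bottom $\widehat s$ eigenvectors. An elementary perturbation argument improves the tolerance $p^{-(1-\beta)}$ to its square root.

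**Proposition 2.** *Suppose Assumption 1 holds with $\tau=p^\beta$, $0<\beta\le1$, and that (1) holds. Let $p$ be large, and allow constants to depend on $c_*$. There are $\rho,\kappa>0$ such that, whenever*
$$\|\widehat\Sigma-\Sigma\|\le c\,p^{-(1-\beta)/2}\|\Sigma\|,$$
*data-driven IPC-HD returns $\mathcal H$ and the over-estimated version returns a superset of $\mathcal H$. If $c$ is replaced by a large constant, no function of $\widehat\Sigma$ always returns $\mathcal H$.*

## 5 Discussion

The definition of a hub is by itself enough for recovery from $p+o(p)$ observations. The separation determines how many observations beyond $p$ are needed, and Theorem 1 gives the order of that number.

Several questions remain. For $\tau=p^{1/2-o(1)}$ below $C\sqrt p\log p$, we show only $0\le n^*-p\le C(1+p/\tau^2)\log p$. For $1/4\le\beta<1/2$, we do not know whether a polynomial-time method can avoid the extra factor $\log p$. Our lower bounds for $\beta\ge1/4$ use matrices that violate (1), and none of our lower bounds assumes sparsity. They therefore do not rule out smaller samples under such additional structure. Finally, we have not optimized the constants or studied the method numerically.

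## Supplementary Materials

We use the following standard facts.

- **(F1)** [9, Lemma 1] Let $\xi\sim N(0,\Gamma)$ and $x>0$. Each of the events $\|\xi\|^2>\operatorname{tr}\Gamma+2\sqrt x\|\Gamma\|_F+2x\|\Gamma\|$ and $\|\xi\|^2<\operatorname{tr}\Gamma-2\sqrt x\|\Gamma\|_F$ has probability at most $e^{-x}$.
- **(F2)** [1] Translating a symmetric convex set does not increase its centered Gaussian measure.
- **(F3)** [13, Theorem 3.2.12] If $G$ is a $(q+\nu)\times q$ standard Gaussian matrix and $u\neq0$ is fixed, then $\|u\|^2/\{u^\top(G^\top G)^{-1}u\}\sim\chi^2_{\nu+1}$.
- **(F4)** [3] A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2K^2)}$.
- **(F5)** [5, Proposition 10.1] If $G$ is standard Gaussian with $D$ columns and $B$ is fixed, then $\mathbb E\|BG\|\le\|B\|_F+\sqrt D\|B\|$.

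By (2), $0\prec\Omega\preceq\Theta_{-k,-k}$. Hence the trace, operator norm and Frobenius norm of $\Omega$ are at most those of $\Theta$.

### S1 Proof of Proposition 1

Assume $\nu\ge64L$ throughout this section.

**Lemma 1.** *With probability at least $1-(4p^3+2p)e^{-L}$, for every $k$ and every filter $A$ in its family,*
$$\tfrac49\Theta_{kk}^2\le\widehat\alpha_k\le6\alpha_k,\qquad\widehat\alpha_k\ge\tfrac29(\Theta_{kk}^2+\|A\gamma\|^2)-11\,\Theta_{kk}\operatorname{pen}(A). \tag{3}$$

*Proof.* We have $\nu\widehat\sigma^2/\sigma^2\sim\chi^2_\nu$. By (F1), $|\widehat\sigma^2/\sigma^2-1|\le4\sqrt{L/\nu}\le1/2$ except with probability $2e^{-L}$.

Given $Z$, we have $A\widehat\phi=A\phi+\sigma\xi$ with $\xi\sim N(0,\Gamma_A)$. Except with probability $4e^{-L}$,
$$2\sigma|\langle A\phi,\xi\rangle|\le2\sigma\|A\phi\|\sqrt{2L\|\Gamma_A\|}\le\tfrac12\|A\phi\|^2+4L\sigma^2\|\Gamma_A\|$$
and $|\|\xi\|^2-\operatorname{tr}\Gamma_A|\le2\sqrt L\|\Gamma_A\|_F+2L\|\Gamma_A\|$. Take a union bound over the $p$ variables and at most $p^2$ filters for each. On the resulting event,
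$$\left|\|A\widehat\phi\|^2-\widehat\sigma^2\operatorname{tr}\Gamma_A-\|A\phi\|^2\right|\le\tfrac12\|A\phi\|^2+6\sigma^2\operatorname{pen}(A).$$
Since $6\sigma^2\le12\widehat\sigma^2\le18\sigma^2$, it follows that
$$\tfrac12\|A\phi\|^2-24\sigma^2\operatorname{pen}(A)\le U(A)\le\tfrac32\|\phi\|^2 .$$
Now use $U(0)=0$ and $\frac49\sigma^{-4}\le\widehat\sigma^{-4}\le4\sigma^{-4}$. ∎

**Lemma 2.** *For fixed $k$, with probability at least $1-4e^{-L}$,*
$$\operatorname{pen}(I)\le C\left(\sqrt L\,\nu^{-3/2}\operatorname{tr}\Omega+L\|\Omega\|_F/\nu\right).$$

*Proof.* Write $Z=G\Omega^{-1/2}$ and $V=(G^\top G)^{-1}$. For fixed $S\succeq0$, put $V_S=V^{1/2}SV^{1/2}$. Then $V_S$ has the same eigenvalues as $S^{1/2}VS^{1/2}$, and $V_\Omega$ has those of $W^{-1}$.

Let $t=\lfloor\nu/4\rfloor\ge L$. We have $\mathbb E(\chi^2_{\nu+1})^{-t}=\prod_{i=1}^t(\nu+1-2i)^{-1}\le(2/\nu)^t$. By (F3) and Minkowski's inequality, $\|\operatorname{tr}V_S\|_{L^t}\le2\operatorname{tr}S/\nu$.

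Next let $g$ be an independent standard Gaussian vector. Conditioning on $V$ gives the first inequality below, and conditioning on $g$ gives the second:
$$\big\|\,\|V_S\|\,\big\|_{L^t}\,\|g_1^2\|_{L^t}\le\|g^\top S^{1/2}VS^{1/2}g\|_{L^t}\le\frac2\nu\|g^\top Sg\|_{L^t}\le\frac C\nu(\operatorname{tr}S+t\|S\|).$$
The last step follows from (F1). Also $\|g_1^2\|_{L^t}\ge(t!)^{1/t}\ge t/e$. By Markov's inequality, each of the bounds
$$\operatorname{tr}V_S\le C\operatorname{tr}S/\nu,\qquad\|V_S\|\le C(\operatorname{tr}S/\nu^2+\|S\|/\nu) \tag{4}$$
fails with probability at most $e^{-L}$.

Put $T=\operatorname{tr}\Omega$. Split $\Omega=\Omega'+\Omega''$ spectrally, with $\Omega'$ carrying the eigenvalues at most $T/\nu$. The projection $\Pi$ onto the range of $\Omega''$ has rank at most $\nu$. Apply the trace bound in (4) to $\Omega$, and the norm bound to $\Omega$, $\Omega'$ and $\Pi$. Then
$$\|W^{-1}\|_F\le(\|V_{\Omega'}\|\operatorname{tr}V_\Omega)^{1/2}+\|V_\Pi\|\|\Omega''\|_F\le C(T/\nu^{3/2}+\|\Omega\|_F/\nu).$$
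Substitute these bounds into $\operatorname{pen}(I)$ and use $L\le\nu$. ∎

**Lemma 3.** *Fix $k$, a unit vector $u\in\mathbb R^q$ and $\ell>0$. With probability at least $1-e^{-L}$, some $j$ satisfies*
$$\|u-P_ju\|^2\le4u^\top\Omega u/\ell,\qquad\|\Gamma_{P_j}\|\le\ell/\nu,\qquad\operatorname{pen}(P_j)\le5\ell\sqrt{L/\nu}.$$

*Proof.* Rotate coordinates so that $u$ is the first basis vector, and write $Z=(Z_1,Z')$ with $Z_1$ the first column. Define $z>0$, a function of $Z'$, by $\operatorname{tr}(Z'Z'^\top+zI)^{-1}=\ell$. Put $R=z(Z'Z'^\top+zI)^{-1}$. Then $0\prec R\preceq I$. Also $\operatorname{tr}R=z\ell\ge\nu$, because $Z'Z'^\top$ has at least $\nu$ zero eigenvalues. The Schur complement formula gives
$$\{u^\top(W+zI)^{-1}u\}^{-1}=z+Z_1^\top RZ_1 .$$
Given $Z'$, the vector $Z_1$ is Gaussian with covariance $I/(u^\top\Omega u)$. By (F2) and (F1), $Z_1^\top RZ_1\ge\operatorname{tr}R/(2u^\top\Omega u)$ except with probability $e^{-\operatorname{tr}R/16}\le e^{-L}$.

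Let $j$ be the number of eigenvalues of $W$ that are at least $z$. Then
$$\|u-P_ju\|^2\le2z\,u^\top(W+zI)^{-1}u\le4u^\top\Omega u/\ell .$$
Moreover, $\|\Gamma_{P_j}\|\le1/z\le\ell/\nu$ and $\operatorname{tr}\Gamma_{P_j}\le2\operatorname{tr}(ZZ^\top+zI)^{-1}\le2\ell$. The bound on the penalty follows from $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma$. ∎

*Proof of Proposition 1.* If $\gamma=0$, Lemma 1 suffices. Otherwise apply Lemma 3 with $u=\gamma/\|\gamma\|$ and $\ell=16\|\Omega\|$. This gives $\|P_j\gamma\|^2\ge\frac34\|\gamma\|^2$ and $\operatorname{pen}(P_j)\le80\|\Theta\|_F\sqrt{L/\nu}$. Use (3) with this filter, and with $A=I$ and Lemma 2. Over all $k$, the failure probability is at most $(4p^3+7p)e^{-L}\le\Delta$. ∎

### S2 Proof of Theorem 2

Rescaling the data multiplies all $\alpha_k$ and $\widehat\alpha_k$ by the same factor. In S2, S3 and S5(I) we therefore normalize $\max_{k\notin\mathcal H}\alpha_k=1$. Each hub then has $\alpha_h\ge\tau$, and for $\tau\le p$,
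$$\|\Theta\|_F^2\le p+rb\alpha_h\le Cp\alpha_h/\tau,\qquad\operatorname{tr}\Theta\le\sqrt p\,\|\Theta\|_F. \tag{5}$$
Suppose $\nu\ge K\psi(t)$ with $K\ge64$. Then (5) gives
$$\mathcal R\le C\sqrt{\frac{\alpha_h}\tau}\,\min\left\{\frac{p\sqrt L}{\nu^{3/2}}+\frac{L\sqrt p}\nu,\ \sqrt{\frac{pL}\nu}\right\}\le Ct\sqrt{\frac{\alpha_h}{K\tau}} .$$
Work on the event of Proposition 1, where every non-hub has $\widehat\alpha_k\le6$.

(I) With $t=\tau$, we get $\mathcal R\le C\alpha_h/\sqrt K$. If $\Theta_{hh}>6$, then $\widehat\alpha_h\ge16$. If $\Theta_{hh}\le6$ and $K$ is large, then $\widehat\alpha_h\ge\alpha_h/10\ge12$.

(II) With $t=\sqrt\tau$, we get $\mathcal R\le C\sqrt{\alpha_h/K}$. Since $\Theta_{hh}\le\sqrt{\alpha_h}$, every hub has $\widehat\alpha_h\ge\alpha_h/10$ for large $K$. So $\widehat\alpha_k/\max_l\widehat\alpha_l$ is at least $1/(60b)$ for hubs and at most $60/\tau$ for non-hubs. ∎

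### S3 The Upper Bound in Theorem 1(I)

Here $p$ is large, and all $o(1)$ terms are uniform. We first show that $F_D$ has small dimension for a suitable $D$. The underlying phenomenon, that random subspaces of small dimension contain no very flat vectors, is familiar from the work of Garnaev and Gluskin [4]. For a vector planted in an isotropic random subspace, see [10]. We need a version for general $\Omega$.

**Lemma 4.** *Suppose that $\|\Omega\|_F^2\le2p$ and $T=\operatorname{tr}\Omega\ge\Lambda$. Let $D=\lceil T/(\Lambda\delta^3)\rceil$. Fix a unit vector $v$ with $v^\top\Omega^{-1}v\le1/\Lambda$ and $\operatorname{dist}(v,\mathcal B)\le\delta/4$. With probability $1-o(1)$,*
$$\|\Pi_{F_D}v\|\ge0.45\qquad\text{and}\qquad\dim F_D\le\delta^{-13}.$$

*Proof.* Since $T\le\sqrt2\,p$, we have $\delta^{-3}\le D\le2T/(\Lambda\delta^3)<q$. The kernel of a standard Gaussian matrix is a uniformly random subspace. As $F_D$ depends only on $E_D$, we may therefore take $E_D$ to be the range of $\Omega^{1/2}G$, with $G$ a $q\times D$ standard Gaussian matrix.

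*Step 1: $F_D$ captures $v$.* The vector $v'=\Omega^{1/2}GG^\top\Omega^{-1/2}v/D$ lies in $E_D$ and has mean $v$. For a standard Gaussian vector $g$, we have $\operatorname{Cov}(gg^\top x)=\|x\|^2I+xx^\top$. Hence
$$\mathbb E\|v'-v\|^2=(T\,v^\top\Omega^{-1}v+1)/D\le2\delta^3 .$$
So $\|v'-v\|\le\delta/4$ with probability at least $1-32\delta$. In that case $v'/\|v'\|$ is within $\delta/2$ of $v$ and belongs to $\mathcal V_D$. Thus $\|\Pi_{F_D}v\|\ge(1-\delta)/2$.

*Step 2: splitting the spectrum.* Put $\Lambda_0=\Lambda\delta^6$. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ carries the eigenvalues at most $\Lambda_0$, and let $T_0=\operatorname{tr}\Omega_0$. Then
$$\operatorname{rank}\Omega_1\le2p/\Lambda_0^2\le\delta^{-13},\qquad\operatorname{tr}\Omega_1\le2p/\Lambda_0 .$$
It suffices to find a subspace $F$ of dimension at most $\delta^{-13}$ with $\|\Pi_Fu\|\ge1/\sqrt2$ on $\mathcal V_D$. A nearby rational subspace then competes in the definition of $F_D$.

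If $T_0<T/2$, then $T\le4p/\Lambda_0$, so $D\le8p/(\Lambda^2\delta^9)\le\delta^{-13}$. In this case take $F=E_D$.

Otherwise $T_0\ge T/2$, and
$$\Lambda_0D\le4\delta^3T_0. \tag{6}$$
We show that the range of $\Omega_1$ then serves as $F$.

*Step 3: distance from the cube.* Let $a=2\sqrt{T_0}/\Lambda$ and $f(y)=\operatorname{dist}(y,2\sqrt{T_0}\,\mathcal B)$. Then $f$ is 1-Lipschitz, and $f(y)^2=\sum_l(|y_l|-a)_+^2$.

The map $y_1\mapsto\mathbb Ef(\Omega_0^{1/2}g+y_1)^2$ is convex and even, so it is smallest at $0$. The map $x\mapsto(\sqrt x|g_1|-a)_+^2$ is convex on $[0,\infty)$. Jensen's inequality, applied to the diagonal entries of $\Omega_0$, therefore gives for every $y_1$
$$\mathbb Ef(\Omega_0^{1/2}g+y_1)^2\ge T_0\,\mathbb E\Big(|g_1|-\frac{2\sqrt q}\Lambda\Big)_+^2\ge T_0\,\mathbb P\big(|g_1|\ge\sqrt{\eta\log p}+1\big)\ge\delta T_0 .$$
The last step holds because the probability is $p^{-\eta/2-o(1)}$.

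As a function of $g$, $f(\Omega_0^{1/2}g+y_1)$ is $\sqrt{\Lambda_0}$-Lipschitz. By (F4) and (6), its mean is at least $0.9\sqrt{\delta T_0}$. For a fixed unit vector $x\in\mathbb R^D$, the vectors $\Omega_0^{1/2}Gx$ and $\Omega_1^{1/2}Gx$ are independent. Condition on the second, and use (F4) and (6) again:
$$\mathbb P\left(f(\Omega^{1/2}Gx)\le\tfrac12\sqrt{\delta T_0}\right)\le e^{-0.08\,\delta T_0/\Lambda_0}\le e^{-D/(50\delta^2)} .$$
Take a union bound over a $p^{-2}$-net of the unit sphere with at most $(3p^2)^D$ points. Since $\mathbb E\|\Omega^{1/2}G\|_F^2=TD\le2pT_0$, we also have $\|\Omega^{1/2}G\|\le p\sqrt{T_0}$ except with probability $2/p$. Hence, with probability $1-o(1)$,
$$\inf_{\|x\|=1}f(\Omega^{1/2}Gx)\ge\big(\tfrac12\sqrt\delta-p^{-1}\big)\sqrt{T_0}>2\delta\sqrt{T_0}. \tag{7}$$

*Step 4: conclusion.* By (F4), (F5) and (6), except with probability $e^{-D/2}$,
$$\|\Omega_0^{1/2}G\|\le\sqrt{T_0}+2\sqrt{\Lambda_0D}\le\sqrt{2T_0}.$$
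Suppose that some $u\in\mathcal V_D$ has $\|\Pi_Fu\|<1/\sqrt2$. Write $u=y/\|y\|$ with $y=\Omega^{1/2}Gx$ and $\|x\|=1$. Then $\|y\|<\sqrt2\|\Omega_0^{1/2}Gx\|\le2\sqrt{T_0}$. Thus $\|y\|\mathcal B\subseteq2\sqrt{T_0}\,\mathcal B$, and $f(y)\le\delta\|y\|\le2\delta\sqrt{T_0}$. This contradicts (7). ∎

*Proof of the upper bound.* With $\Delta=1/p$, we have $L\le5\log p$. Let $\nu\ge Km$ for a large constant $K$. Since $m\ge p^{\min(2\epsilon,1/3)}$, the condition $\nu\ge64L$ holds.

If $m$ equals the first term in its definition, then $\psi(\tau)\le Cm$ and Theorem 2(I) applies. We may therefore assume
$$\nu\ge Kp/\tau^2\ge p^{2\epsilon}.$$
With probability $1-o(1)$, the conclusions of Lemma 1 and Proposition 1 hold, and non-hubs have $\widehat\alpha_k\le6$. As $r$ is fixed, it is enough to show that a given hub $h$ has $\widehat\alpha_h\ge12$ with probability $1-o(1)$. All case distinctions below are deterministic.

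If $\Theta_{hh}>6$, we are done by (3). Assume $\Theta_{hh}\le6$, so that $\gamma\ne0$. Proposition 1 gives $\widehat\alpha_h\ge\alpha_h/10$ unless
$$\alpha_h/\Theta_{hh}\le C\|\Theta\|_F\sqrt{L/\nu}.$$
Assume this inequality as well. With (5), it gives $\alpha_h^2\le o(1)(p+rb\alpha_h)$. We obtain in turn
$$\alpha_h\le\sqrt p,\qquad\|\Theta\|_F^2\le2p,\qquad\|\gamma\|^2/\Theta_{hh}\le p^{(1-\epsilon)/2}. \tag{8}$$
It remains to find a filter with
$$\|A\gamma\|\ge\|\gamma\|/20,\qquad\operatorname{pen}(A)\le C\tau/\sqrt K. \tag{9}$$
Indeed, (3) then gives $\widehat\alpha_h\ge\alpha_h/1800-C\tau/\sqrt K\ge12$ for large $K$ and $\tau_0$.

Write $\gamma=\gamma_-+\gamma_+$, where $\gamma_-$ is the component in the eigenspaces of $\Omega$ with eigenvalues below $\Lambda$.

*Case 1: $\|\gamma_-\|\ge\|\gamma\|/10$.* Apply Lemma 3 with $u=\gamma_-/\|\gamma_-\|$ and $\ell=1600\Lambda$. Then $\|u-P_ju\|\le1/20$, so
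$$\|P_j\gamma\|\ge\langle\gamma,u\rangle-\langle\gamma,u-P_ju\rangle\ge\|\gamma\|/20 .$$
Also $\operatorname{pen}(P_j)\le C\Lambda\sqrt{L/\nu}\le C\sqrt{p/\nu}\le C\tau/\sqrt K$. This proves (9).

*Case 2: $\|\gamma_-\|<\|\gamma\|/10$.* Put $v=\gamma_+/\|\gamma_+\|$ and $x=\Omega^{-1}v$. Then $\|x\|\le1/\Lambda$, $v^\top\Omega^{-1}v\le1/\Lambda$ and $\operatorname{tr}\Omega\ge\Lambda$. By (2),
$$v=\Theta_{-h,-h}\,x-\gamma\gamma^\top x/\Theta_{hh}.$$
Each non-hub coordinate of $\Theta_{-h,-h}\,x$ is at most $1/\Lambda$ in absolute value. Its hub coordinates have total norm at most $\sqrt{rb\alpha_h}/\Lambda$. By (8),
$$\operatorname{dist}(v,\mathcal B)\le\big(\sqrt{rb\alpha_h}+\|\gamma\|^2/\Theta_{hh}\big)/\Lambda\le\delta/4 .$$
So Lemma 4 applies. Apply also Lemma 3 with $u=\gamma/\|\gamma\|$ and $\ell=100\|\Omega\|\le150\sqrt p$, which gives $\|\gamma-P_j\gamma\|\le\|\gamma\|/5$. For $A=\Pi_{F_D}P_j$,
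$$\|A\gamma\|\ge0.45\|\gamma_+\|-\|\gamma_-\|-\|\gamma\|/5\ge\|\gamma\|/20 .$$
The matrix $\Gamma_A$ has rank at most $\delta^{-13}$ and norm at most $\ell/\nu\le150\,\tau p^{-\epsilon}$. Hence $\operatorname{pen}(A)\le CL\,p^{13\epsilon/30-\epsilon}\,\tau=o(\tau)$, which proves (9). ∎

### S4 The Lower Bound in Theorem 1(I)

**Removing the mean.** Given a prior on $\Theta$, let $\mu\sim N(0,tI)$ independently. Conditionally on $\Theta$, the sample mean is independent of $X$ and has law $N(0,tI+\Sigma/n)$. As $t\to\infty$, its total variation distance from $N(0,tI)$ tends to zero. By dominated convergence, it suffices to bound the Bayes error of randomized estimators based on $X$. Since observations can be discarded, we need only treat the largest $n$ in question.

**The prior.** For a small constant $c_0$, set
$$M=\lfloor c_0m\rfloor,\qquad n=p+M+1,\qquad N=n-1,\qquad p'=p-rM,\qquad d=N-p'=(r+1)M .$$
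Then $d=o(p)$, and $\log M\ge(\epsilon/2)\log p$ for large $p$. Put
$$\zeta=\sqrt{\frac{\log M}d}=o(1),\qquad\theta=\min\Big\{1,\frac d{\sqrt{p\log p}}\Big\},\qquad S=\operatorname{diag}(I_{rM},\sqrt\theta\,I_{p'}).$$
Partition the first $rM$ coordinates into sets $\mathcal H_1,\dots,\mathcal H_M$ of size $r$. Let $a_i=\sqrt{\zeta/r}\,\mathbf 1_{\mathcal H_i}\in\mathbb R^{rM}$, so that $\|a_i\|^2=\zeta$.

Draw $i$ uniformly. Independently, draw $w=g/\sqrt{\chi^2_d}$, where $g\sim N(0,I_{p'})$ is independent of the denominator. The density of $w$ is proportional to $(1+\|w\|^2)^{-(p'+d)/2}=(1+\|w\|^2)^{-N/2}$. Define
$$\Theta=S\Big(I+\frac{uu^\top}{1-\zeta}\Big)S,\qquad u=\begin{pmatrix}a_i\\-w\end{pmatrix}. \tag{10}$$

**The matrix lies in the class.** With probability $1-o(1)$,
$$\frac p{2d}\le\|w\|^2\le\frac{2p}d,\qquad\|w\|_\infty^2\le\frac{3\log p}d .$$
On this event the variables in $\mathcal H_i$ have a common degree, which is at least $\zeta\theta p/(2rd)$. The variables in the other sets $\mathcal H_j$ have degree 1. For each of the last $p'$ variables,
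$$\sqrt{\alpha_k}\le\theta+2\{\theta\|w\|_\infty^2(\zeta+\theta\|w\|^2)\}^{1/2}\le1+2\sqrt7,$$
so $\alpha_k\le40$. If $(r+1)c_0\le1$, the separation is therefore at least
$$\frac{\zeta\theta p}{80rd}\ge c\min\Big\{\frac{p\sqrt{\log p}}{d^{3/2}},\sqrt{\frac pd}\Big\}\ge\frac{c\,\tau}{\sqrt{(r+1)c_0}},$$
where $c$ does not depend on $c_0$. For small $c_0$, we conclude that $\Theta\in\mathcal F_p(\tau)$ with hub set $\mathcal H_i$.

**The mixture law.** Write $XS=(Y,Z)$, where now $Z$ denotes the last $p'$ columns. The rows of $XS$ have precision matrix $I+uu^\top/(1-\zeta)$. Completing the square shows that, given $(i,w)$, the rows of $Z$ have precision matrix $I+ww^\top$, and
$$Y=(Zw)a_i^\top+\Xi .$$
Here $\Xi$ is independent of $Z$ and has independent $N(0,I-a_ia_i^\top)$ rows.

The likelihood of $Z$ contains the factor $(1+\|w\|^2)^{N/2}$, which cancels the prior density. The joint density of $(w,Z)$ is thus proportional to $\exp(-\frac12\|Z\|_F^2-\frac12\|Zw\|^2)$, whatever the value of $i$. Consequently
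$$w\mid Z\sim N(0,(Z^\top Z)^{-1}),\qquad Zw\mid Z\sim N(0,\Pi),$$
where $\Pi$ projects onto the column space of $Z$. Integrating out $w$ gives
$$\operatorname{vec}(Y)\mid(Z,i)\sim N\big(0,\ I-a_ia_i^\top\otimes(I-\Pi)\big).$$
This covariance has $d$ eigenvalues equal to $1-\zeta$, and all the others equal 1.

Let $\mathbb P_i$ be the law of $(Y,Z)$ given $i$. Under $\mathbb Q$, let $Z$ have the same marginal law, and let $Y$ be an independent standard Gaussian matrix. A one-dimensional Gaussian integral gives, for large $p$,
$$\mathbb E_{\mathbb Q}\Big(\frac{\mathrm d\mathbb P_i}{\mathrm d\mathbb Q}\Big)^2=(1-\zeta^2)^{-d/2}\le M^{0.6}.$$
By two applications of the Cauchy–Schwarz inequality, every estimator satisfies
$$\frac1M\sum_i\mathbb P_i(\widehat{\mathcal H}=\mathcal H_i)\le\frac{M^{0.3}}M\sum_i\mathbb Q(\widehat{\mathcal H}=\mathcal H_i)^{1/2}\le M^{-0.2}.$$
Its worst-case error is therefore at least $1-M^{-0.2}-o(1)$. ∎

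### S5 Proofs of Theorem 3, Theorem 1(II) and Corollary 1

**Theorem 3(I).** Write $X=G\Theta^{-1/2}$, with $G$ standard Gaussian of size $(p-1)\times p$. The kernel of $G$ is a uniformly random line. So the kernel of $X$ is distributed as the span of $\xi\sim N(0,\Theta)$.

Non-hubs have $\Theta_{kk}\le1$, so $\max_{k\notin\mathcal H}\xi_k^2\le4\log p$ except with probability $2/p$. For a hub, $\alpha_h=(\Theta^2)_{hh}\le\|\Theta\|\Theta_{hh}$. With (5), this gives $\Theta_{hh}\ge c\tau/\sqrt p$. Hence
$$\mathbb P(\xi_h^2\le4\log p)\le(4\log p/\Theta_{hh})^{1/2}\le C(\sqrt p\log p/\tau)^{1/2}.$$
Sum over the $r$ hubs. ∎

**Theorem 3(II).** Remove the mean as in S4, and take $n=p-1$. Choose disjoint sets $\mathcal H_1,\mathcal H_2$ of size $r$, and let $u_i=\mathbf 1_{\mathcal H_i}/\sqrt r$. Let the columns of $O$ be an orthonormal basis of $\{u_1,u_2\}^\perp$. For $\theta>0$, draw $w_1,w_2$ independently from $N(0,\sqrt\theta\,I_{p-2})$, and set
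$$\Theta=\theta OO^\top+\sum_{i=1}^2t_i(u_i-Ow_i)(u_i-Ow_i)^\top .$$
Under hypothesis 1, $(t_1,t_2)=(2\sqrt\tau,1)$. Under hypothesis 2, the two values are exchanged.

As $\theta\to0$, $\Theta$ converges in probability to $\sum_it_iu_iu_i^\top$. This limit has degrees $t_i^2/r$ on $\mathcal H_i$ and zero elsewhere. Since $b>1$, under hypothesis $i$ the matrix $\Theta$ lies in $\mathcal F_p(\tau)$ with hub set $\mathcal H_i$, with probability tending to one.

Under both hypotheses $XO=\theta^{-1/2}G$, where $G$ is a square standard Gaussian matrix of order $p-2$. Given $G$, the vectors $Xu_1$ and $Xu_2$ are independent, with
$$Xu_i\sim N(0,\ \theta^{-1/2}GG^\top+t_i^{-1}I).$$
Almost surely $GG^\top$ is invertible. The total variation distance between the two hypotheses therefore tends to zero with $\theta$, and the Bayes error tends to $1/2$. ∎

**Theorem 1(II).** Apply Theorem 3(I) with $\min(\tau,p)$ in place of $\tau$, together with Theorem 3(II). ∎

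**Corollary 1.** The table follows from Theorem 1, except for the row $\beta=1/2$, which follows from Theorems 2(I) and 3(II).

If $\beta<1/4$, then $d\ge\sqrt{p\log p}$ in S4, so $\theta=1$. The matrix (10) then has $\lambda_2=\dots=\lambda_p=1$. On the event used in S4, $\lambda_1\ge\|u\|^2\to\infty$ and $\lambda_1^2\omega_h\ge\|u\|^2\zeta/r\ge1$ for each hub. Hence (1) holds with $s=1$. ∎

### S6 Proof of Proposition 2

Normalize $\|\Sigma\|=1$, and let $\omega_*=\min_{h\in\mathcal H}\omega_h$. For every $k$,
$$\lambda_s^2\omega_k\le\alpha_k\le\lambda_1^2\omega_k+\lambda_{s+1}^2 .$$
With (1), this gives $\omega_k\le C\omega_*$ for hubs and $\omega_k\le C\omega_*/\tau$ for non-hubs. Since $\sum_k\omega_k=s\ge1$, we have $\omega_*\ge c'p^{\beta-1}$ for a constant $c'>0$. These facts are Theorem 1 of [15].

The matrix $\Sigma$ has $s$ eigenvalues tending to zero, and the rest lie in $[1/c_*,1]$. Take $\rho=1/(10c_*^2)$. For small $c$, Weyl's inequality gives $|x_i|\le\rho/10$ for $i\le s$ and $x_i+\rho\in[1/c_*,2]$ for $i>s$. The ratio at $s$ is then at least $9c_*$, and all the others are at most $2c_*$. So $\widehat s=s$.

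By the Davis–Kahan theorem, the projections onto the bottom $s$ eigenvectors of $\widehat\Sigma$ and $\Sigma$ differ in operator norm by at most $C\|\widehat\Sigma-\Sigma\|$. For small $c$, this is at most $\sqrt{\omega_*}/4$. The numbers $\sqrt{\widehat\omega_k}$ and $\sqrt{\omega_k}$ are the norms of the $k$-th columns of these projections, so
$$\big|\sqrt{\widehat\omega_k}-\sqrt{\omega_k}\big|\le\sqrt{\omega_*}/4 .$$
The threshold $\kappa=\omega_*/4$ therefore selects exactly $\mathcal H$. Using more eigenvectors can only increase $\widehat\omega_k$, which proves the claim for the over-estimated version.

For the converse, take disjoint sets $\mathcal H_1,\mathcal H_2$ of size $r$. Let $v_i$ be the unit vector proportional to $\sqrt{2\tau}$ on $\mathcal H_i$ and to $1$ elsewhere. For $\lambda$ large enough, depending on $p$, the matrix $\Theta_i=I+\lambda v_iv_i^\top$ satisfies the assumptions with hub set $\mathcal H_i$. Moreover $\|\Theta_i^{-1}\|=1$, and
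$$\|\Theta_1^{-1}-\Theta_2^{-1}\|\le2\|v_1-v_2\|\le C\sqrt{\tau/p}.$$
The single input $\widehat\Sigma=\Theta_1^{-1}$ thus meets the enlarged tolerance for two different hub sets. ∎
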